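# Kidney Exchange: A Deterministic $O^\star(2.83^t)$ Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

A kidney exchange program serves patients with incompatible donors by arranging transplants along disjoint cycles, and along chains that begin at altruistic donors. The lengths of cycles and chains are bounded by numbers $\ell_c$ and $\ell_p$ given in the input. Deciding whether at least $t$ patients can be served is NP-complete.

Banik, Bhore, Dey and Sahu stated a deterministic running time of $O^\star(10.88^t)$ for this problem. The best published bounds are now $O^\star(6.855^t)$ for deterministic algorithms and $O^\star(4^t)$ for randomized ones. We improve both. For every fixed $\eta>0$, we give a deterministic algorithm running in time $O^\star((2\sqrt2+\eta)^t)$, and hence one running in time $O^\star(2.83^t)$. The degree of the hidden polynomial depends on $\eta$ and is very large. The main ingredient is a structural result on instances in which every solution serves far more than $t$ patients. We also give a simple deterministic algorithm running in time $2^{t+\min\{t,\ell_c\}+o(t)}n^{O(1)}$, with a small polynomial factor.

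## 1 Introduction

Many patients who need a kidney have a willing donor whose kidney they cannot receive. Kidney exchange, proposed by Rapaport [Rap86] and developed as a market by Roth, Sönmez and Ünver [RSU04], pools these pairs so that the donor of one pair can give to the patient of another.

The pool is modeled by a directed graph whose arcs record compatibility. Transplants are arranged along cycles of pairs, or along chains started by donors who have no patient of their own. Hospitals can coordinate only a limited number of operations, so both kinds of exchange have bounded length. The program must choose disjoint exchanges that serve as many patients as possible.

This task is NP-hard even for short cycles [ABS07], which has led to a sequence of exact and parameterized algorithms. The usual parameter is the number $t$ of patients to be served. We continue this sequence.

### 1.1 Our Contribution

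| Source | Running time | Type |
|---|---|---|
| Maiti and Dey [MD22] | $O^\star(2^{O(t)})$ | deterministic |
| Hébert-Johnson et al. [HLSS24] | $O^\star(4^t)$ | randomized |
| Hébert-Johnson et al. [HLSS24] | $O^\star(14.34^t)$ | deterministic |
| Banik et al. [BBDS25] | $O^\star(10.88^t)$, as stated | deterministic |
| Tian and Xiao [TX26] | $O^\star(6.855^t)$ | deterministic |
| **Theorem 1** | $O^\star(2.83^t)$ | deterministic |
| **Theorem 2** | $O^\star(2^{t+\min\{t,\ell_c\}+o(t)})$ | deterministic |

*Table 1: Algorithms parameterized by $t$. The notation $O^\star$ hides factors polynomial in the number $n$ of vertices.*

The difficulty is that a cycle cannot be shortened. The only solution may consist of two cycles of length $t-1$, and then it serves $2t-2$ patients. Tian and Xiao [TX26] point out that the argument of [BBDS25] overlooks such solutions, and that they are the reason for the base $4$ in [HLSS24]. Any method that pays a factor of $2$ per patient in the solution stops at $4^t$. Our main result goes below this.

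**Theorem 1.** *For every fixed $\eta>0$, Kidney Exchange has a deterministic algorithm running in time $(2\sqrt2+\eta)^t\,n^{O_\eta(1)}$. In particular, it can be solved deterministically in time $O^\star(2.83^t)$.*

Solutions with at most about $3t/2$ patients are found using Nederlof's dynamic representative sets [Ned25]. If a smallest solution is larger, it consists of one or two long cycles. We cut these into a constant number of pieces and examine the short paths between pieces. If too many pieces are robustly connected, König's edge-coloring theorem lets us assemble a smaller solution, which is impossible. So after a limited amount of guessing, the pieces fall into groups that can be found independently.

Our proof gives a very large constant for the exponent of $n$, so Theorem 1 is a statement about the dependence on $t$. The tools developed along the way also give the following bound, which has a small polynomial factor. It is a fairly direct application of [Ned25].

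**Theorem 2.** *Kidney Exchange has a deterministic algorithm running in time $2^{t+\min\{t,\ell_c\}+o(t)}\,n^{O(1)}$.*

This is at most $4^{t+o(t)}n^{O(1)}$. It is $2^{t+o(t)}n^{O(1)}$ when $\ell_c=o(t)$, however long the chains may be.

### 1.2 Related Work

Xiao and Wang [XW18] gave an $O^\star(2^n)$ algorithm. Maiti and Dey [MD22] proved fixed-parameter tractability in $t$ by color coding, and Hébert-Johnson et al. [HLSS24] applied multilinear monomial detection. The closest work is that of Tian and Xiao [TX26], who use the representative families of Fomin et al. [FLPS16]. Like its predecessors, their algorithm treats long cycles separately and then searches among packings with up to $2t$ vertices.

Kidney Exchange contains Directed $k$-Path [BBDS25]. The best published bounds for that problem have base $2$ [Wil09, Ned25], and a running time of $2^{o(k)}n^{O(1)}$, with a computable rate, would imply $\mathsf{FPT}=\mathsf{W[1]}$ [ELSX26, KK26]. The reported refutation of the Exponential Time Hypothesis has led to subexponential algorithms for packing sets of constant size [CS26]. These bear on the case where both length bounds are constants. We use none of these subexponential algorithms.

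Several of our steps adapt known ideas. Shortest paths are combined with separating sets in algorithms for Long Directed Cycle [FLPS16, Zeh16]. Fixing a canonical solution whose parts are themselves optimal is used in, for example, [CMZ26]. The proof of Lemma 7 combines an increment argument, in the style of regularity lemmas, with region growing, in the style of [LR99].

## 2 Preliminaries

The input is a directed graph $G=(V,E)$ with $n$ vertices and no self-loops, and a set $\mathcal B\subseteq V$ of *altruistic* vertices that no arc enters. A *chain* is a path that starts in $\mathcal B$ and has at least one arc. The *length* of a path or cycle is its number of arcs.

A *packing* is a set of vertex-disjoint cycles and chains. Its *size* is its total number of arcs, which equals the number of patients it serves. It is *feasible* if its chains have length at most $\ell_p$ and its cycles have length at most $\ell_c$.

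**Definition 1 (Kidney Exchange).** Given $(G,\mathcal B,\ell_p,\ell_c,t)$, decide whether there is a feasible packing of size at least $t$. We call such a packing a *solution*.

We assume $1\le t\le n$.

### 2.1 Graph Theoretic Terminology

Paths and cycles are simple and directed. A *cycle packing* is a packing without chains. Every cycle packing of size at most $\ell_c$ is feasible.

Number the arcs $e_1,\dots,e_m$ and give $e_i$ the *weight* $2^{m+1}+2^i$. Distinct arc sets have distinct weights, and a set with fewer arcs is always lighter. So the *lightest path* between two vertices of a subgraph is unique when it exists. It is a shortest path and can be computed in polynomial time.

A *request* is a triple $(a,b,q)$. It asks for a path from $a$ to $b$ with exactly $q$ vertices. A *routing* of a set of requests is a family of pairwise vertex-disjoint paths, one for each request.

### 2.2 Parameterized Tools

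We use two published algorithms. The first is multilinear monomial detection for skewed circuits, applied to the path polynomial of an acyclic graph.

**Proposition 1 ([Ned25]).** *Let $D$ be an acyclic digraph with a source and a sink, in which each arc carries at most one label. One can decide deterministically, in time $2^{k+O(\sqrt k\log^2k)}|D|^{O(1)}$, whether some source–sink path carries exactly $k$ labels, all distinct.*

Such a path can then be found by deleting arcs one at a time.

**Proposition 2 ([FLPS16]).** *Given $V,p,q$, one can deterministically construct, in time $\binom{p+q}{p}2^{o(p+q)}n^{O(1)}$, a family of subsets of $V$ with the following property. For all disjoint $P,Q\subseteq V$ with $|P|=p$ and $|Q|=q$, some member contains $P$ and is disjoint from $Q$.*

We say that this member *separates $P$ from $Q$*. To estimate the cost, define
$$H(x,y)=(x+y)\log_2(x+y)-x\log_2x-y\log_2y .$$
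We use the following standard facts.

- We have $\binom{p+q}{p}\le2^{H(p,q)}$ and $H(x,y)\le x+y$.
- The function $H$ is homogeneous of degree one. It is nondecreasing and subadditive in each argument.
- For fixed $h$, the value $H(x,h-x)$ decreases for $x\ge h/2$.
- The expression $H(x,y+z)+H(y,z)$ is symmetric in $x,y,z$.

## 3 Solutions of Small Size and Single Long Cycles

We first find packings of a prescribed size. We then describe what a smallest solution looks like when it is much larger than $t$.

### 3.1 Detecting Packings of Prescribed Size

**Lemma 1.** *In deterministic time $2^{k+o(k)}n^{O(1)}$, one can find each of the following, or report that it does not exist:*

1. *a feasible packing of size exactly $k$;*
2. *a routing, in a given subgraph, of given requests that ask for $k$ vertices in total.*

*Proof.* For part 1, we use only patients as labels. Altruistic vertices are kept distinct by taking them in a fixed order $b_1,b_2,\dots$.

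Create *resting* nodes $(i,c)$ and *working* nodes $(i,c,f,v,j)$, with $0\le i\le|\mathcal B|$ and $0\le j\le c\le k$. Here $i$ is the index of the last altruistic vertex used and $c$ counts patients. The current exchange starts at $f$, ends so far at $v$, and has $j$ arcs. Add the following arcs.

- $(i,c)\to(i',c,b_{i'},b_{i'},0)$, unlabeled, for every $i'>i$.
- $(i,c)\to(i,c+1,v,v,0)$, labeled $v$, for every $v\notin\mathcal B$.
- $(i,c,f,v,j)\to(i,c+1,f,w,j+1)$, labeled $w$, for every $vw\in E$.
- $(i,c,f,v,j)\to(i,c)$, unlabeled, if $f\in\mathcal B$ and $1\le j\le\ell_p$, or if $vf\in E$ and $j+1\le\ell_c$.

The source is $(0,0)$, and every node $(i,k)$ has an unlabeled arc to the sink. The graph is acyclic because every arc into a working node increases $i+c$. Source–sink paths with distinct labels describe exactly the feasible packings of size $k$. Apply Proposition 1.

For part 2, represent a request $(a,b,q)$ by $q$ layers of copies of the vertices. Keep only $a$ in the first layer and only $b$ in the last, and join consecutive layers according to the arcs of the subgraph. Concatenate these graphs, and add a source and a sink. Label every arc that enters a copy of $v$ by $v$, and apply Proposition 1. ∎

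### 3.2 From Closed Walks to Cycle Packings

**Lemma 2.** *Suppose that a collection of closed walks visits every vertex at most $d$ times in total, and visits every vertex of a set $S$ at least $d-1$ times. Then some cycle packing uses only arcs of the walks and covers at least $(1-1/d)|S|$ vertices of $S$. It can be found in polynomial time.*

*Proof.* Take the arcs of the walks with multiplicity. Add loops until every vertex has in-degree and out-degree $d$. Splitting each vertex into a tail copy and a head copy gives a $d$-regular bipartite multigraph. By König's theorem, its edges partition into $d$ perfect matchings.

Each matching becomes a cycle packing once its loops are discarded. A vertex of $S$ has at most one loop, so at least $d-1$ of the $d$ packings cover it. The claim follows by averaging. ∎

### 3.3 The Lightest Solution

For a yes-instance, let $\mathcal S$ be the solution of minimum weight, and let $s$ be its size. No solution has size less than $s$.

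**Lemma 3.** *If $s>t$, then $\mathcal S$ is a cycle packing, each of its cycles has more than $s-t$ vertices, and $s<t+\ell_c$. If $s\ge3t/2$, then $\mathcal S$ has at most two cycles. If it has two, then each has fewer than $t$ vertices.*

*Proof.* If $\mathcal S$ contained a chain, we could delete the last arc of that chain and obtain a smaller solution. Deleting a cycle $C$ must leave fewer than $t$ patients, so $s-t<|C|\le\ell_c$. Three cycles would give $s>3(s-t)$, that is, $s<3t/2$. With two cycles, deleting either one shows that the other has fewer than $t$ vertices. ∎

**Lemma 4.** *Let $C$ be a cycle of $\mathcal S$, and let $P$ be a subpath of $C$ with at most $2(s-t)-|C|$ vertices. Then $P$ is the lightest path between its ends in $G-(V(\mathcal S)\setminus V(C))$.*

*Proof.* Suppose that $Q$ is a lighter path. Let $R$ be the path along $C$ from the last vertex of $P$ to the first. Then
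$$|V(R)|\ge|C|-|V(P)|\ge2\bigl(t-(s-|C|)\bigr).$$
The closed walk formed by $Q$ and $R$ visits each vertex at most twice. Lemma 2, with $d=2$, gives a cycle packing $\mathcal D$ of size at least $t-(s-|C|)$ that uses only arcs of $Q$ and $R$.

This packing is lighter than $C$. Hence it has at most $|C|\le\ell_c$ arcs and is feasible. Replacing $C$ by $\mathcal D$ gives a solution lighter than $\mathcal S$, a contradiction. ∎

**Lemma 5.** *There is a polynomial-time algorithm that finds a solution whenever $s>3t$.*

*Proof.* By Lemma 3, $\mathcal S$ is a single cycle. Partition it into three paths with at most $\lceil s/3\rceil\le s-2t$ vertices each. By Lemma 4, each is the lightest path between its ends in $G$. Try all choices of the six ends and test the result. ∎

**Proof of Theorem 2.** Apply Lemma 1 for every $k$ from $t$ to $t+\min\{t,\ell_c\}$. Suppose that this fails on a yes-instance. Then Lemma 3 shows that $\ell_c>t$, that $s>2t$, and that $\mathcal S$ is a single cycle.

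If $\ell_c>t$, we therefore try to route the request $(u,w,2t)$ for every pair with $\operatorname{dist}(w,u)\le\ell_c-2t+1$. A subpath of $\mathcal S$ shows that some attempt succeeds.

Close any path found in this way by a shortest path from $w$ to $u$. The resulting closed walk has at most $\ell_c$ arcs, contains at least $2t$ distinct vertices, and visits each at most twice. Lemma 2 turns it into a solution. ∎

## 4 The Structure of Large Solutions

Fix $0<\varepsilon\le1/100$. Let $0<\delta\le\varepsilon/2$ be a constant, chosen sufficiently small in terms of $\varepsilon$. Throughout this section,
$$t\ge1/\delta\qquad\text{and}\qquad(3/2+\varepsilon)t<s\le3t .$$
By Lemma 3, $\mathcal S$ is either one cycle $C_1$ or two cycles $C_1,C_2$ with $t>|C_1|\ge|C_2|$.

### 4.1 Pieces and Links

Put $\lambda=\lceil\delta t\rceil\le2\delta t$. Partition each cycle into vertex-disjoint subpaths, called *pieces*, each with between $\lambda$ and $2\lambda$ vertices. There are at most $3/\delta$ pieces. Every piece has a *successor* on its cycle.

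When there are two cycles, we have $2(s-t)-|C_i|>2\varepsilon t\ge2\lambda$. Lemma 4 then gives the following.

> **(★)** If $\mathcal S$ has two cycles, every piece of $C_i$ is the lightest path between its ends in $G-V(C_{3-i})$.

A set $F\subseteq V$ is *aligned* if every piece is contained in it or disjoint from it. It may also contain vertices outside $\mathcal S$.

An *interval* is a sequence of consecutive pieces of one cycle. For aligned $F$, let $\operatorname{runs}(F)$ be the least number of intervals into which the pieces outside $F$ can be partitioned. Adding one interval to $F$ increases this number by at most one.

A *link* is a path with at most $4\lambda$ vertices that joins two different pieces and has no internal vertex on $\mathcal S$. For aligned $F$, the digraph $\Gamma(F)$ has the pieces outside $F$ as nodes. It has an arc $\sigma\to\tau$ if $G-F$ contains a link from $\sigma$ to $\tau$.

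A *component* of $\Gamma(F)$ always means a strongly connected component. We identify intervals and components with the unions of their pieces, and $|\cdot|$ counts vertices.

**Lemma 6.** *Let $\sigma$ and $\tau$ lie in different components of $\Gamma(F)$. Let $P$ and $Q$ be paths in $G-F$, each with at most $2\lambda$ vertices, having the same ends as $\sigma$ and $\tau$ respectively. Then $P$ and $Q$ are disjoint.*

*Proof.* Suppose that they meet. Following $P$ to a common vertex and then following $Q$ gives a walk from $\sigma$ to $\tau$ in $G-F$ with at most $4\lambda$ vertices. Shorten it to a path and cut it at every vertex of $\mathcal S$. Each part is a link or has both ends in one piece. So $\sigma$ reaches $\tau$ in $\Gamma(F)$. By symmetry, $\tau$ reaches $\sigma$, a contradiction. ∎

### 4.2 Large Components Yield Cycle Packings

The next lemma is the core of the proof. After a small deletion, any large component yields cycle packings of roughly any size we choose, up to its own. Each such packing is confined to a few intervals and a tiny additional set, so the lemma can be applied again to what remains.

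**Lemma 7.** *For every integer $\rho\ge1$, there are constants $c,\delta_0>0$, depending only on $\varepsilon$ and $\rho$, such that the following holds when $\delta\le\delta_0$.*

*Let $F$ be aligned with $\operatorname{runs}(F)\le\rho$. Then there is an aligned set $Z$, with $|Z|\le\varepsilon t$, that has the following property. If $W$ is a union of pieces from one component of $\Gamma(F\cup Z)$ and $0<x\le|W|-3\varepsilon t$, then there are aligned sets $A$ and $Y$, disjoint from $F$, such that:*

1. *$A$ is a union of at most $c$ intervals, each meeting $W$, and $|A|\le x+3\varepsilon t$;*
2. *$|Y|\le c\delta t\le\varepsilon t$;*
3. *$G[A\cup Y]$ contains a cycle packing of size at least $x-\varepsilon t$.*

*Proof.* Define, in this order,
$$M=\rho+\lceil6/\varepsilon\rceil,\qquad\gamma=\frac{\varepsilon^2}{7M},\qquad J=\lfloor9/\gamma^2\rfloor+1,\qquad\beta_i=\varepsilon\,8^{\,i-J}\quad(0\le i\le J),$$
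$$k=\lceil12/\beta_0\rceil,\qquad p=\lceil3/\varepsilon\rceil,\qquad c=20kpM,\qquad\delta_0=\beta_0/c .$$
The assumption $\delta\le\delta_0$ gives $4\rho\delta\le\beta_0$ and $2\lambda\le\varepsilon t/(2M)$.

**Choosing $Z$.** For aligned $Z$, let $\Phi(Z)$ count the ordered pairs $(u,v)$ of vertices of $\mathcal S$ outside $F\cup Z$ such that the piece of $u$ reaches the piece of $v$ in $\Gamma(F\cup Z)$. Enlarging $Z$ creates no new such pair.

Let $\varphi_i$ be the minimum of $\Phi(Z)$ over aligned sets with $|Z|\le\beta_it$. We have $9t^2\ge\varphi_0\ge\dots\ge\varphi_J\ge0$. So some $i<J$ satisfies
$$\varphi_i-\varphi_{i+1}<\gamma^2t^2. \tag{1}$$
Let $Z$ attain $\varphi_i$. Then $|Z|\le\varepsilon t$.

**Finding connecting paths.** The *hull* of a path consists of its vertices and the vertices of all pieces it meets. A hull is aligned.

*Claim.* Let $S$ and $T$ be unions of pieces from one component of $\Gamma(F\cup Z)$, with $|S|,|T|\ge\gamma t$. Let $Y$ be aligned with $|Y|\le\beta_0t$. Then $G-(F\cup Z\cup Y)$ contains a path from $S$ to $T$ whose hull has at most $20k\delta t$ vertices.

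To prove the claim, call a piece *live* if it lies outside $F\cup Z\cup Y$. We grow sets of live pieces.

- Let $S_0$ be the set of live pieces in $S$.
- Let $N_j$ consist of $S_j$ and its out-neighbors in $\Gamma(F\cup Z\cup Y)$.
- Let $S_{j+1}$ consist of $S_j$ and all live successors of pieces in $N_j$.

By induction, the first vertex of every piece in $S_j$ can be reached from $S$ by a walk in $G-(F\cup Z\cup Y)$ that lies within $2j+1$ pieces and $j$ links. Indeed, from the first vertex of a piece we can walk forward to the start of any link leaving it. We then take the link and walk forward to the successor of the piece where it ends. If no link is needed, we simply walk forward to the successor.

If $S_k$ contains a piece of $T$, we therefore obtain a path whose hull has at most
$$(2k+1)\,2\lambda+4k\lambda\le10k\lambda\le20k\delta t$$
vertices, as required.

Suppose instead that $S_k$ contains no piece of $T$. For some $j<k$, the set $S_{j+1}\setminus S_j$ has at most $3/(\delta k)$ pieces. The successor map is injective. Moreover, the number of live pieces without a live successor is at most
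$$\operatorname{runs}(F\cup Z\cup Y)\le\rho+|Z\cup Y|/\lambda .$$
All other pieces of $N_j$ have their successors in $S_{j+1}$. It follows that $N_j\setminus S_j$ has at most $3/(\delta k)+\rho+|Z\cup Y|/\lambda$ pieces.

Let $Z'$ be the union of $Z$, $Y$ and the pieces of $N_j\setminus S_j$. Every piece has at most $2\lambda\le4\delta t$ vertices, so
$$|Z'|\le3|Z\cup Y|+12t/k+4\rho\delta t\le6\beta_it+2\beta_0t\le\beta_{i+1}t .$$
In $\Gamma(F\cup Z')$, no arc leaves $S_j$. This set contains all remaining pieces of $S$ and no piece of $T$. So every pair in $S\times T$ is counted by $\Phi(Z)$, and none is counted by $\Phi(Z')$. Hence $\varphi_{i+1}\le\varphi_i-\gamma^2t^2$, contradicting (1). This proves the claim.

**Choosing $A$.** Let $W$ and $x$ be as in the statement. Partition the pieces outside $F$ into at most $\rho$ intervals.

Cut these greedily into intervals of at most $\varepsilon t$ vertices, called *blocks*. Every block except the last in its interval has at least $\varepsilon t/2$ vertices, so there are at most $M$ blocks. In the same way, cut the blocks into intervals of at most $\varepsilon t/M$ vertices, called *cells*. There are at most $M+6M/\varepsilon\le7M/\varepsilon$ cells.

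A cell is *dense* if it contains at least $\gamma t$ vertices of $W$. In a block with at least two dense cells, the *core* is the part strictly between the first and last dense cells. Other blocks have empty cores.

The cells that are not dense contain at most $\varepsilon t$ vertices of $W$ altogether. The first and last dense cells of all blocks contain at most $2\varepsilon t$ vertices. Thus the cores contain at least $|W|-3\varepsilon t\ge x$ vertices.

Select blocks with nonempty cores until their cores contain at least $x$ vertices in total. This total is at most $x+\varepsilon t$. Let $A$ consist of the selected cores together with the first and last dense cells of the selected blocks. Condition 1 holds.

**Building the packing.** Start with $Y=\emptyset$. For each selected block, repeat the following $p$ times:

- Use the claim to find a path, avoiding $Y$, from the part of $W$ in the block's last dense cell to the part of $W$ in its first dense cell.
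- Add the hull of this path to $Y$.

At all times $|Y|\le pM\cdot20k\delta t=c\delta t\le\beta_0t$. So the claim always applies, and condition 2 holds. The paths found are pairwise disjoint, and $Y$ is disjoint from $F$.

Complete each path to a closed walk by going forward along its block, from the end of the path to its start. This forward part lies in $A$ and passes through the whole core.

Every vertex lies on at most $p$ forward parts and at most one of the connecting paths. Every vertex of a selected core lies on exactly $p$ forward parts. Lemma 2, with $d=p+1$, gives a cycle packing in $G[A\cup Y]$ of size at least
$$x-\frac{x}{p+1}\ge x-\varepsilon t,$$
where we used $x\le3t$. ∎

### 4.3 Decomposing the Solution

We now apply Lemma 7 twice. Two applications give two disjoint cycle packings, each small enough to be feasible. Their total size can reach $t$ even if $\ell_c<t$.

**Lemma 8.** *If $\delta$ is sufficiently small in terms of $\varepsilon$, there are disjoint aligned sets $A$ and $Z$, with $|Z|\le2\varepsilon t$, such that one of the following holds.*

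- *(a) $A=\emptyset$, and every component of $\Gamma(Z)$ has at most $3t/2$ vertices.*
- *(b) $\mathcal S$ has two cycles, $A\subseteq V(C_1)$, $|A|\le t-s/2+9\varepsilon t$, and every component of $\Gamma(A\cup Z)$ has at most $s/2$ vertices.*

*Proof.* Let $c$ be the constant of Lemma 7 for $\rho=2$. Take $\delta$ small enough for that lemma to apply with both $\rho=2$ and $\rho=2c+2$, rounding $c$ up if necessary.

Apply Lemma 7 with $F=\emptyset$, obtaining a set $Z_1$. If every component of $\Gamma(Z_1)$ has at most $3t/2$ vertices, then (a) holds. Otherwise, let $U$ be a larger component.

Suppose that $\mathcal S$ is a single cycle. Take $W=U$ and $x=t+\varepsilon t$. We get a cycle packing of size between $t$ and $t+5\varepsilon t<s\le\ell_c$. This is a solution smaller than $\mathcal S$, which is impossible.

So $\mathcal S$ has two cycles, and $3t/4<s/2\le|C_1|\le\ell_c$. Since $|C_2|<t$, the set $W=U\cap V(C_1)$ has more than $t/2$ vertices. Take $x=t-s/2+6\varepsilon t$, which is positive and at most $|W|-3\varepsilon t$. We obtain a set $A\subseteq V(C_1)$ with $|A|\le t-s/2+9\varepsilon t$, a set $Y$, and a cycle packing $\mathcal D_1$ in $G[A\cup Y]$. Its size satisfies
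$$t-s/2+5\varepsilon t\ \le\ \operatorname{size}(\mathcal D_1)\ \le\ t-s/2+10\varepsilon t\ \le\ \ell_c .$$

The set $Y$ contains at most $c$ pieces, so $\operatorname{runs}(A\cup Y)\le2c+2$. Apply Lemma 7 again, with $F=A\cup Y$, obtaining a set $Z_2$.

Suppose that a component of $\Gamma(A\cup Y\cup Z_2)$ has more than $s/2$ vertices. Take it as $W$, and take $x=s/2-4\varepsilon t$. We get a cycle packing $\mathcal D_2$, disjoint from $\mathcal D_1$, with
$$s/2-5\varepsilon t\ \le\ \operatorname{size}(\mathcal D_2)\ \le\ s/2\ \le\ \ell_c .$$
Both packings are feasible. Their union has size between $t$ and $t+10\varepsilon t<s$, again contradicting the minimality of $s$.

Hence (b) holds with $Z=(Y\cup Z_2)\setminus A$. ∎

## 5 A Faster Deterministic FPT Algorithm Parameterized by $t$

If $t<1/\delta$, Theorem 2 solves the problem in polynomial time. Otherwise, we first apply Lemma 1 for every $k$ from $t$ to $\lfloor(3/2+\varepsilon)t\rfloor$, and then run the algorithm of Lemma 5. If no solution is found on a yes-instance, we are in the setting of Section 4. Fix $A$ and $Z$ as in Lemma 8.

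The remaining algorithm has three steps: guess the decomposition, list routings for each component, and combine the lists. To guess means to try every possibility. We verify every proposed solution, and we abandon any branch that exceeds the time bound proved below. It therefore suffices to analyze the correct guesses.

### 5.1 Guessing the Decomposition

We guess the following:

- the first vertex, last vertex and number of vertices of every piece, and the order of the pieces on their cycles;
- which pieces lie in $A$, which lie in $Z$, and how the others are grouped into components of $\Gamma(A\cup Z)$;
- the number $|Z|$, and which case of Lemma 8 holds.

There are $n^{O_\varepsilon(1)}$ possibilities. Each piece now defines a request. Any routing of all the requests gives a solution: adding the arcs of $\mathcal S$ between consecutive pieces produces disjoint cycles of the original lengths.

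Using Proposition 2, we also guess a set $X$ that separates $Z$ from $V(\mathcal S)\setminus Z$. We route the requests of the pieces in $Z$ inside $G[X]$ by Lemma 1. All other requests will be routed in $G-X$.

### 5.2 Listing Routings for One Component

**Lemma 9.** *Given the correct guesses and a component $U$, one can compute a list of routings, in $G-X$, of the requests of the pieces in $A\cup U$. At least one routing in the list agrees with $\mathcal S$ on the pieces in $A$. The running time is*
$$2^{(3/2+9\varepsilon+H(9\varepsilon,1))t+o(t)}\,n^{O(1)} .$$

*Proof.* In case (a), we have $A=\emptyset$ and $|U|\le3t/2$. The pieces of $U$ show that a routing exists, and Lemma 1 finds one.

Consider case (b). Write $h=s/2$, $U_1=U\cap V(C_1)$ and $U_2=U\cap V(C_2)$. Then
$$|C_2|\le h<t,\qquad|A|\le t-h+9\varepsilon t,\qquad|U_1|+|U_2|\le h .$$
We enumerate candidates, one of which is the true family of pieces in $A\cup U$. We discard candidates that are not routings in $G-X$.

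We use the following observation. Let $\sigma$ be a piece of $U_i$, and let $G'$ be a subgraph of $G-(X\cup A\cup U_{3-i})$ that contains $\sigma$.

> **(★★)** The lightest path in $G'$ between the ends of $\sigma$ is $\sigma$ itself.

Indeed, this path has at most $2\lambda$ vertices and avoids $A\cup Z$. By Lemma 6, it avoids all pieces of other components. It also avoids $U_{3-i}$. So it avoids $C_{3-i}$ entirely, and (★) applies.

In particular, once $A$ and $U_1$ are known, the pieces of $U_2$ are the lightest paths between their ends in $G-(X\cup A\cup U_1)$. It remains to recover $A$ and $U_1$.

*Case 1: $|U_1|\le t/2$.* Guess a set $X'$ that separates $A\cup U_1$ from $V(C_2)$. By (★), the pieces in $A\cup U_1$ are the lightest paths between their ends in $G[X']$. The cost of this guess has exponent at most
$$|A|+|U_1|+|C_2|\le3t/2+9\varepsilon t .$$

*Case 2: $|U_1|>t/2$.* Guess a set $X'$ that separates $A$ from $V(C_2)$, and recover the pieces in $A$ by (★). Then guess a set $X''$ that separates $U_1$ from $U_2$. By (★★), the pieces in $U_1$ are the lightest paths between their ends in $G[X'']-(X\cup A)$.

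The two guesses have total exponent at most $H(|A|,|C_2|)+H(|U_1|,|U_2|)$. Monotonicity and subadditivity give
$$H(|A|,|C_2|)\le H(t-h,h)+H(9\varepsilon,1)\,t .$$
Since $|U_1|>t/2>h/2$, we also have
$$H(|U_1|,|U_2|)\le H(|U_1|,h-|U_1|)\le H(t/2,\,h-t/2).$$
Finally, apply the symmetry of $H(x,y+z)+H(y,z)$ to the three numbers $t-h$, $t/2$ and $h-t/2$:
$$H(t-h,h)+H(t/2,\,h-t/2)=H(t/2,t/2)+H(t-h,\,h-t/2)\le t+t/2 .$$
The claimed time bound follows in both cases from Proposition 2. ∎

### 5.3 Combining the Components

Compute the list of Lemma 9 for every component. Sort each list by the routing that its entries give to the requests in $A$.

For every routing of these requests that occurs in all the lists, choose one matching entry from each list. Combine these entries with the routing found in $G[X]$, and test whether the result is a routing of all requests. The work is polynomial per list entry.

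The true pieces of $A$ occur in every list. Consider the entries chosen for them, which need not agree with $\mathcal S$ elsewhere.

- Paths within one entry are pairwise disjoint, because the entry is a routing.
- The paths for the component of an entry avoid both $A$ and $X\supseteq Z$. By Lemma 6, paths for different components are therefore disjoint.
- All these paths lie outside $X$, so they avoid the paths routed in $G[X]$.

The test succeeds, and the algorithm outputs a solution.

### 5.4 Run Time Analysis

The initial search takes time $2^{(3/2+\varepsilon)t+o(t)}n^{O(1)}$. After it, there are $n^{O_\varepsilon(1)}$ guesses for the decomposition. For each of them, there are at most $2^{H(2\varepsilon,3)t+o(t)}n^{O(1)}$ choices of $X$.

For each $X$, routing the pieces in $Z$ takes time $2^{2\varepsilon t+o(t)}n^{O(1)}$. We then compute and combine at most $3/\delta$ lists. The total running time is at most
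$$2^{\left(3/2+9\varepsilon+H(9\varepsilon,1)+H(2\varepsilon,3)\right)t+o(t)}\;n^{O_\varepsilon(1)} .$$
The coefficient of $t$ tends to $3/2$ as $\varepsilon\to0$. Since $2^{3/2}=2\sqrt2<2.829$, this proves our main result.

**Theorem 1.** *For every fixed $\eta>0$, Kidney Exchange has a deterministic algorithm running in time $(2\sqrt2+\eta)^t\,n^{O_\eta(1)}$. In particular, it can be solved deterministically in time $O^\star(2.83^t)$.* ∎

## 6 Conclusion

We have shown that Kidney Exchange can be solved deterministically in time $O^\star(2.83^t)$, improving both the deterministic and the randomized bounds. A smallest solution may serve almost $2t$ patients, but its minimality then restricts how its parts can interfere with one another.

The natural next goal is base $2$, which Theorem 2 reaches when $\ell_c=o(t)$. Our analysis leaves two obstacles: two cycles of length about $3t/4$, and three cycles of length about $t/2$. It would be enough to show that every component in Lemma 7 can be almost covered by disjoint short cycles, and we do not know whether this is true. It also remains open to obtain a deterministic base below $4$ with a small polynomial factor.
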